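# Conditional value at risk beyond confidence bands: the exact worst case of the Bayesian bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study finite-sample lower confidence bounds on the lower-tail conditional value at risk (CVaR) of an arbitrary non-negative distribution, from i.i.d. samples. The usual approach integrates a confidence band on the cumulative distribution function (CDF), such as the local Dvoretzky–Kiefer–Wolfowitz (DKW) band. We start instead from the Bayesian bootstrap with one extra atom at zero, whose validity for the mean was recently proved by Vlassis and Thomas. For the CVaR, we show that its $t$-quantile exceeds the true value with probability at most $t(1+\log(1/t))$, for every sample size, risk level and distribution. At each risk level in $(0,1)$, this bound is approached by three-point distributions as the sample size grows. The proof also turns any fixed distribution-free band into a CVaR bound with the same guarantee that is at least as tight on every sample. It further gives the tail bound $(1+x)e^{-x}$ for the empirical likelihood statistic of the CVaR, and a time-uniform version of it. We then show that no single recalibration of the bootstrap covers all spectral risk measures. For bounded observations and bounded weight functions, we give a modified bootstrap that is valid at every sample size and attains the Gaussian width under a regularity condition.

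## 1. Introduction

Let $X$ be a non-negative random variable with CDF $F$ and quantile function $Q$, and let $F_n$ be the empirical CDF of $n$ i.i.d. copies. Many criteria used in decision making are weighted averages of quantiles,

$$\rho(F)=\int_0^1 w(u)Q(u)\,du=\int_0^\infty \varphi(F(x))\,dx,\qquad \varphi(v)=\int_v^1 w(u)\,du .$$

Throughout, the weight $w$ is non-negative, bounded and Borel. Non-increasing weights give the spectral risk measures of Acerbi (2002). The main example is the CVaR at risk level $\alpha\in(0,1)$, with $w=\alpha^{-1}\mathbf 1_{[0,\alpha]}$. We think of $X$ as a reward, so that a safety guarantee is a *lower* confidence bound on $\rho(F)$. A loss $Y\le b$ is handled by taking $X=b-Y$.

**Risk-averse estimation.** Since $\varphi$ is non-increasing, an upper band on $F$ gives a lower bound on $\rho(F)$. This idea is due to Anderson (1969) for the mean. Thomas and Learned-Miller (2019) applied it to the CVaR with the DKW inequality of Massart (1990). Maillard (2021) observed that only the window $[0,\alpha]$ matters and computed the exact deviation probability on a window, which leads to the bound

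$$L^{\rm DKW}=\frac1\alpha\int_0^\infty\big(\alpha-F_n(x)-\epsilon\big)_+dx. \tag{1}$$

Here $\epsilon$ is the $(1-\delta)$-quantile of $\sup_{u\le\alpha}(u-U_n(u))$, and $U_n$ is the uniform empirical CDF. Reeve (2024) gave an explicit local inequality. Other band shapes and refinements are studied by Snell et al. (2023) and Liang and Luo (2023). A second approach uses Kullback–Leibler projections (Agrawal et al., 2021). Its deviation inequalities are time-uniform and carry a factor polynomial in $n$.

The constant $\epsilon$ in (1) is exact for the band. However, a band protects against many deviations that barely move the CVaR. We ask what can be guaranteed for the CVaR itself.

**The Bayesian bootstrap.** For the mean, a better bound is known. One puts uniform Dirichlet weights on the observations and on one extra atom at zero, and takes a quantile of the resulting random mean. This variant of the bootstrap of Rubin (1981) was proposed by Gaffke (2005). Learned-Miller and Thomas (2019) showed that it dominates Anderson's bound. Its validity was proved by Vlassis and Thomas (2026), and its efficiency is studied by Ming et al. (2026).

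The same random distribution can be plugged into any $\rho$. Baudry et al. (2021) do so for the CVaR, with the extra atom at the upper end, in order to explore in bandit problems. The result for the mean does not carry over to lower bounds on the CVaR. The CVaR is convex in $F$, so that sampling and resampling both bias it upwards.

**Outline and contribution.** In Section 2, we show that the CVaR problem reduces to two pivots: a binomial count and, given this count, a test for a mean. This yields the exact worst-case error of the bootstrap (Theorem 4), which we have not found in earlier work. A nominal $95\%$ bound can fail with probability close to $20\%$, and never more. The same reduction yields a family of valid bounds (Theorem 5) which improves on every fixed band, including (1) (Corollary 6).

Section 3 compares the asymptotic widths of these bounds. Section 4 treats other weights. There, for weights with $k\ge2$ drops, we only bracket the worst case. Section 5 gives a time-uniform inequality. All our validity results rest on the theorem of Vlassis and Thomas, recalled as Theorem 1.

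## 2. The Bayesian bootstrap on a window

Write $X_i=Q(U_i)$ with $U_1,\dots,U_n$ i.i.d. uniform on $[0,1]$, and let $N(u)=\#\{i:U_i\le u\}$. Let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics, and set $X_{(0)}=Q(0)=0$. We assume $\rho(F)<\infty$, which is automatic when $w$ vanishes near $1$.

Let $U'_1,\dots,U'_n$ be an independent uniform sample with counting function $N'$. We write $\mathbb P'$ for probability with respect to this sample, the data being fixed. Its spacings $D_0,\dots,D_n$ are uniformly distributed on the simplex. The bootstrap distribution is $G=\sum_{i=0}^nD_i\delta_{X_{(i)}}$. Its CDF is $G(x)=U'_{(nF_n(x)+1)}$ for $x\geq 0$, with $U'_{(n+1)}=1$. We study

$$B=\rho(G)=\int_0^1w(u)X_{(N'(u))}\,du,\qquad p(\mu)=\mathbb P'(B\le\mu),\qquad L_t=\sup\{\mu\ge0:p(\mu)\le t\},$$

with $\sup\emptyset=0$. Since $p$ is non-decreasing and right-continuous, for $\mu\ge0$ and $t\in(0,1)$,

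$$\{p(\mu)<t\}\subset\{L_t>\mu\}\subset\{p(\mu)\le t\}. \tag{2}$$

A random variable $V\in[0,1]$ is *super-uniform* if $\mathbb P(V\le s)\le s$ for all $s\in[0,1]$. In that case $\mathbb Ef(V)\le\int_0^1f$ for every non-negative non-increasing $f$.

**Theorem 1 (Vlassis and Thomas, 2026; see also Ming et al., 2026, Theorem 2.1).** *If $Y_1,\dots,Y_n$ are independent and non-negative with $\mathbb EY_i\le m$, then $\mathbb P'(\sum_{i=1}^nD_iY_i\le m)$ is super-uniform.*

The cases $n=0$ and $m=0$ are trivial. To apply this result, we linearize $\varphi$. Let

$$T_a(v)=\varphi(a)-w(a)(v-a),\qquad g(x)=\int_0^xw(F(y))\,dy .$$

Whenever $\mathbb Eg(X)=\int_0^\infty w(F)(1-F)$ is finite, Fubini's theorem gives

$$\int_0^\infty T_{F(x)}(G(x))\,dx=\rho(F)+\sum_{i=1}^nD_i\,g(X_{(i)})-\mathbb Eg(X). \tag{3}$$

**Lemma 2 (Non-decreasing weights).** *If $w$ is non-decreasing on $[0,1]$, then $p(\rho(F))$ is super-uniform.*

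**Proof of Lemma 2.** We have $w(a)(1-a)\le\varphi(a)$, so $\mathbb Eg(X)\le\rho(F)<\infty$. The function $\varphi$ is concave and lies below each $T_a$. Hence $B$ is at most the right-hand side of (3). Since the $D_i$ are exchangeable, $p(\rho(F))\ge\mathbb P'(\sum_iD_ig(X_i)\le\mathbb Eg(X))$. Theorem 1 concludes. $\square$

Applied to $b-X$, this lemma gives valid *upper* bounds on all spectral risk measures of a variable $X\le b$. Lower bounds are the difficult direction.

We call $w$ a *window weight* if, for some $\alpha\in(0,1)$, it is non-decreasing on $[0,\alpha]$ and zero on $(\alpha,1]$. The CVaR and the trimmed means are examples. For such a weight, let

$$N=N(\alpha),\qquad \pi_j=\binom nj\alpha^j(1-\alpha)^{n-j},\qquad K_j(\mu)=\mathbb P'\big(B\le\mu\mid N'(\alpha)=j\big).$$

The count $N$ is not observed, whereas each $K_j$ can be computed from the $j$ smallest observations. For the CVaR, $K_j$ is the CDF of a uniform Dirichlet average of $0,X_{(1)},\dots,X_{(j)}$.

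**Lemma 3 (Two pivots).** *Let $w$ be a window weight.*

1. *For every sample and every $\mu$, $K_j(\mu)$ is non-increasing in $j$.*
2. *Conditionally on $N$, the variable $K_N(\rho(F))$ is super-uniform.*

**Proof of Lemma 3.** Given $N'(\alpha)=j$, the restriction of $N'$ to $[0,\alpha]$ counts $j$ independent uniform points of that interval. Adding a point increases $N'$ pointwise, and hence increases $B$. This proves the first claim.

Let $F^\alpha$ be the law with quantile function $v\mapsto Q(\alpha v)$, and let $w^\alpha(v)=\alpha w(\alpha v)$. This weight is non-decreasing, and $\rho(F)=\int_0^1w^\alpha(v)Q(\alpha v)\,dv$. Given $N=j$, the $U_i$ that fall in $[0,\alpha]$ are $j$ independent uniform points of this interval. As $Q$ is monotone, $X_{(1)},\dots,X_{(j)}$ are then the order statistics of an i.i.d. sample from $F^\alpha$. By the change of variable $u=\alpha v$, $K_j$ is the function $p$ associated with this sample and with the weight $w^\alpha$. Lemma 2 gives the second claim. $\square$

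We can now state the main result.

**Theorem 4 (Exact worst case).** *Let $t\in(0,1)$.*

1. *For every window weight, every $n$ and every $F$ on $[0,\infty)$,*
$$\mathbb P\big(L_t>\rho(F)\big)\le\mathbb P\big(p(\rho(F))\le t\big)\le t\big(1+\log(1/t)\big).$$
2. *For the CVaR at any level $\alpha\in(0,1)$,*
$$\sup_F\ \liminf_{n\to\infty}\ \mathbb P\big(L_t>\rho(F)\big)=t\big(1+\log(1/t)\big),$$
*where the supremum is over distributions with three atoms.*

**Proof of Theorem 4, part 1.** Let $W_j=\pi_0+\dots+\pi_j$ and $\mu=\rho(F)$. By Lemma 3(1),

$$p(\mu)=\sum_{j=0}^n\pi_jK_j(\mu)\ \ge\ W_N\,K_N(\mu).$$

The variable $W_N$ is super-uniform. By Lemma 3(2),

$$\mathbb P(p(\mu)\le t)\le\mathbb E\min\Big(1,\frac t{W_N}\Big)\le\int_0^1\min\Big(1,\frac tv\Big)dv=t\big(1+\log(1/t)\big).$$

The first inequality of the statement is (2). $\square$

**Sketch of proof of part 2.** Put a small mass $a$ at $0$, mass $\alpha-a$ at a moderate value, and mass $1-\alpha$ far away. The bootstrap CVaR is then below the true one essentially when $N'(a)\le N(a)$ and $N'(\alpha)\le N(\alpha)$. For small $a$ these two comparisons decouple, and $p(\rho(F))$ behaves as a product of two independent uniform variables. The full proof is in Appendix A.1.

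**Remark (Calibration).** Let $t(\delta)$ solve $t(1+\log(1/t))=\delta$, which is Fisher's threshold for combining two $p$-values. By Theorem 4, $t(\delta)$ is the largest $t$ for which $L_t$ is a level $1-\delta$ bound on the CVaR for all $n$ and $F$. It does not depend on $\alpha$. For instance, $t(0.05)\approx0.0087$.

**Improving on confidence bands.** The two pivots can be combined in other ways. Let $q_j(s)=\sup\{\mu\ge0:K_j(\mu)\le s\}$. Given levels $\tau=(\tau_0,\dots,\tau_n)\in[0,1]^{n+1}$ chosen independently of the data, define

$$L^\tau=\min_{j:\ \tau_j<1}q_j(\tau_j).$$

**Theorem 5 (Conditional bounds).** *Let $w$ be a window weight and suppose $\sum_j\pi_j\tau_j\le\delta<1$. Then $\mathbb P(L^\tau>\rho(F))\le\delta$ for every $F$ on $[0,\infty)$.*

**Proof of Theorem 5.** If $L^\tau>\rho(F)$, then $K_N(\rho(F))\le\tau_N$. This is trivial when $\tau_N=1$, and otherwise follows from $q_N(\tau_N)>\rho(F)$. By Lemma 3(2), this event has probability at most $\mathbb E\tau_N\le\delta$. $\square$

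By a *band of level $1-\delta$* on the window, we mean deterministic numbers $0<u_1\le\dots\le u_m<\alpha$, with $m\le n$, such that

$$\mathbb P\big(U_{(i)}\le u_i\text{ for all }i\le m\big)\ge1-\delta .$$

With $\ell(u)=\#\{i:u_i\le u\}$, this event reads $N(u)\ge\ell(u)$ for all $u\le\alpha$. It implies $Q(u)\ge X_{(\ell(u))}$ on the window, and so gives the bound

$$L^{\rm band}=\int_0^\alpha w(u)X_{(\ell(u))}\,du .$$

Taking for the $u_i$ those numbers $\epsilon+(i-1)/n$ that are smaller than $\alpha$ gives (1). Berk–Jones bands and their truncated versions are also of this form.

**Corollary 6 (Every band can be improved).** *Fix a window weight and a band of level $1-\delta$, and set $\tau_j=\mathbb P(\text{the band fails}\mid N=j)$. Then $L^\tau$ has level $1-\delta$, and $L^\tau\ge L^{\rm band}$ on every sample. For the CVaR, the inequality is strict whenever $u_1<u_m$ and $X_{(m-1)}<X_{(m)}$.*

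In particular, if $\epsilon+1/n<\alpha$, the bound (1) is strictly improved on every sample without ties. The levels $\tau_j$ are boundary crossing probabilities for $j$ uniform points. They do not depend on the data and can be tabulated.

**Proof of Corollary 6.** We have $\sum_j\pi_j\tau_j\le\delta$, so Theorem 5 applies. If the auxiliary sample satisfies the band, then $N'\ge\ell$ on the window and $B\ge L^{\rm band}$. Hence $K_j(\mu)\le\tau_j$ for all $\mu<L^{\rm band}$, which gives $q_j(\tau_j)\ge L^{\rm band}$.

For strictness, let $\Delta=X_{(m)}-X_{(m-1)}>0$. Fix $j$ with $\tau_j<1$, so that $j\ge m$, and condition on $N'(\alpha)=j$. When the band holds,

$$\alpha(B-L^{\rm band})\ge\Delta\,(u_m-U'_{(m)}).$$

So the probability that the band holds and $B\le\mu$ tends to $0$ as $\mu\downarrow L^{\rm band}$.

On the other hand, with positive probability all $j$ points lie in $(u_1,u_1+\eta)$. The band then fails, while

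$$\alpha(B-L^{\rm band})\ge\Delta(u_m-u_1-\eta)-\eta X_{(m)},$$

which is a positive constant for small $\eta$. Together these facts give $K_j(\mu)<\tau_j$ for some $\mu>L^{\rm band}$. There are finitely many $j$, so $L^\tau>L^{\rm band}$. $\square$

**Empirical likelihood.** For the CVaR and $\mu\ge0$, let

$$\mathcal K(F_n,\mu)=\inf\big\{{\rm KL}(F_n\|H):H\text{ a distribution on }[0,\infty),\ \rho(H)\le\mu\big\}.$$

Moving to $0$ any mass of $H$ located off the sample shows that this is a finite-dimensional problem.

**Corollary 7 (Deviations of the likelihood statistic).** *For the CVaR, $p(\mu)\le e^{-n\mathcal K(F_n,\mu)}$ on every sample. Consequently, for all $n$, $\alpha$, $F$ and $x>0$,*

$$\mathbb P\big(n\,\mathcal K(F_n,\rho(F))\ge x\big)\le(1+x)e^{-x}.$$

The first claim shows that $L_t$ is at least as tight as the empirical likelihood bound with threshold $\log(1/t)$. It extends a comparison known for the mean (Gaffke, 2005).

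**Proof of Corollary 7.** Let $\mathcal C$ be the set of probability vectors $(d_0,\dots,d_n)$ with $\rho(\sum_id_i\delta_{X_{(i)}})\le\mu$. It is convex and compact, because $\varphi$ is convex and continuous. It contains all vectors with $d_0\ge\alpha$, and hence a vector with positive entries.

Let $d^*$ maximize $\prod_{i\ge1}d_i$ over $\mathcal C$. First-order optimality gives $\sum_{i\ge1}d_i/d_i^*\le n$ on $\mathcal C$. The set of non-negative $(d_1,\dots,d_n)$ satisfying this inequality has volume $\prod_{i\ge1}(nd_i^*)/n!$, and the density of $(D_1,\dots,D_n)$ is at most $n!$. Thus $p(\mu)\le\prod_{i\ge1}(nd_i^*)$.

By data processing, $H=\sum_id_i^*\delta_{X_{(i)}}$ satisfies $n\,{\rm KL}(F_n\|H)\le-\sum_{i\ge1}\log(nd_i^*)$. This proves the first claim. The second follows from Theorem 4 with $t=e^{-x}$. $\square$

## 3. Width of the bounds

In this section, $\rho$ is the CVaR at a fixed level $\alpha$, and $\delta\in(0,1/2)$. Let $\bar\Phi$ be the standard Gaussian tail function and $z_s=\bar\Phi^{-1}(s)$. We call $F$ *regular* if $Q$ is continuous at $\alpha$ and

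$$\sigma^2=\alpha^{-2}\,{\rm Var}\big(\min(X,q)\big)>0,\qquad\text{where }q=Q(\alpha).$$

We say that a bound $L$ has *width constant* $z$ at $F$ if

$$L=\rho(F_n)-z\sigma/\sqrt n+o_{\mathbb P}(n^{-1/2}).$$

For regular $F$, $\sqrt n(\rho(F_n)-\rho(F))$ is asymptotically $\mathcal N(0,\sigma^2)$ (Stigler, 1973). A bound of level $1-\delta$ therefore cannot have a width constant below $z_\delta$.

We first describe levels $\tau$ that favour no particular regular distribution. Let $z^*>0$ solve

$$\bar\Phi(z^*)+\tfrac14e^{-z^{*2}/2}=\delta .$$

For independent standard Gaussian variables $Y,Y'$, the left-hand side is $\mathbb P(Y_+^2+(Y')_+^2>z^{*2})$, a chi-bar-squared tail (Kudô, 1963). The conditional probability of this event given $Y=y$ is

$$\tau^*(y)=\bar\Phi\Big(\sqrt{z^{*2}-y_+^2}\Big)\ \text{ if }y\le z^*,\qquad\tau^*(y)=1\ \text{ if }y>z^*.$$

Represent a binomial $(n,\alpha)$ variable $J$ as a non-increasing function of $Y$, and set $\tau_j^*=\mathbb E[\tau^*(Y)\mid J=j]$. Then $\sum_j\pi_j\tau^*_j=\delta$. By Theorem 5, $L^{\tau^*}$ has level $1-\delta$ for every $n$ and every $F$, regular or not.

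**Theorem 8 (Width constants).** *Let $F$ be regular, and let $a_{\alpha,\delta}$ be the $(1-\delta)$-quantile of the supremum of a Brownian bridge over $[0,\alpha]$. The width constants of $L^{\rm DKW}$, $L_{t(\delta)}$ and $L^{\tau^*}$ are, respectively,*

$$\frac{a_{\alpha,\delta}\,q}{\alpha\sigma},\qquad z_{t(\delta)},\qquad z^*.$$

The proof is in Appendix A.3. The last two constants depend neither on $F$ nor on $\alpha$. The first grows without bound when $F$ is translated to the right. For the uniform distribution on $[0,1]$, it tends to $\sqrt3\,z_{\delta/2}$ as $\alpha\to0$, because $a_{\alpha,\delta}\sim z_{\delta/2}\sqrt\alpha$ and $\alpha\sigma\sim\sqrt{\alpha^3/3}$.

| Width constant | $\delta=0.05$ | $\delta=0.01$ |
|---|---|---|
| $L^{\rm DKW}$, uniform $F$, $\alpha\to0$ | 3.39 | 4.46 |
| $L_{t(\delta)}$, any regular $F$ | 2.38 | 3.01 |
| $L^{\tau^*}$, any regular $F$ | 2.06 | 2.70 |
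| Gaussian limit $z_\delta$ | 1.64 | 2.33 |

In this example, the exact local band asymptotically needs about $2.7$ times as many observations as $L^{\tau^*}$ to reach the same width.

## 4. Other functionals of the CDF

We say that $w$ *has $k$ pieces* if there are $0=\alpha_0<\alpha_1<\dots<\alpha_k<1$ such that $w$ is non-decreasing on each $(\alpha_{j-1},\alpha_j]$ and zero on $(\alpha_k,1]$. Let

$$\Gamma_r(t)=t\sum_{i=0}^{r-1}\frac{\log^i(1/t)}{i!}$$

be the CDF of a product of $r$ independent uniform variables.

**Theorem 9 (Several drops).** *Let $t\in(0,1)$ and $k\ge1$.*

1. *If $w$ has $k$ pieces, then $\mathbb P(L_t>\rho(F))\le\Gamma_{2k}(t)$ for every $n$ and every $F$ on $[0,\infty)$.*
2. *For every $\eta>0$, there are a non-increasing step weight with $k$ pieces and a distribution $F$ with $k+2$ atoms such that*
$$\liminf_{n\to\infty}\mathbb P(L_t>\rho(F))\ge\Gamma_{k+1}(t)-\eta .$$

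The proof is in Appendices A.1 and A.2. The two bounds coincide for $k=1$. We do not know the exact worst case for $k\ge2$.

Since $\Gamma_{k+1}(t)\to1$ as $k\to\infty$, no fixed $t>0$ makes $L_t$ valid for all spectral risk measures. For general weights, we therefore use a band, but only to locate the tangent in (3). This follows the treatment of nuisance parameters by Berger and Boos (1994). It is also close in spirit to the intervals of Romano and Wolf (2000) for the mean.

Assume $X\in[0,b]$ with $b$ known. Let $0<\beta<\delta<1$ and $\varepsilon=\sqrt{\log(2/\beta)/(2n)}$. Define

$$\tilde B=\int_0^b\ \inf_{a\in[0,1],\ |a-F_n(x)|\le\varepsilon}T_a(G(x))\,dx,\qquad\tilde L=\sup\{\mu\in\mathbb R:\mathbb P'(\tilde B\le\mu)\le\delta-\beta\}.$$

**Theorem 10 (General weights).** *For every bounded Borel weight $w\ge0$, every $n$ and every $F$ on $[0,b]$, we have $\mathbb P(\tilde L>\rho(F))\le\delta$.*

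*Assume moreover that:*

- *$w$ is Lipschitz on each interval of a finite partition of $[0,1]$;*
- *at each discontinuity $a$ of $w$, the set $\{x\in[0,b]:|F(x)-a|\le\eta\}$ has length $O(\eta)$ as $\eta\to0$;*
- *$\sigma^2={\rm Var}\,g(X)$ is positive.*

*Then the choice $\beta=\delta/(n+1)$ gives $\tilde L=\rho(F_n)-z_\delta\sigma/\sqrt n+o_{\mathbb P}(n^{-1/2})$.*

We use the following fact here and in Appendix A.3. Let $x_0,\dots,x_j$ be uniformly bounded numbers, with mean $\bar x$ and with empirical variance tending to $s^2>0$ as $j\to\infty$. Their uniform Dirichlet average $M$ satisfies

$$\sqrt j\,(M-\bar x)\Rightarrow\mathcal N(0,s^2). \tag{4}$$

To see this, write $M-\bar x=\sum_iE_i(x_i-\bar x)/\sum_iE_i$ with independent standard exponential variables $E_i$, and apply Lyapunov's theorem.

**Proof of Theorem 10.** By Massart (1990), the event $\Omega=\{\|F_n-F\|_\infty\le\varepsilon\}$ has probability at least $1-\beta$. On $\Omega$, the value $a=F(x)$ is allowed in the infimum, so $\tilde B$ is at most the right-hand side of (3). Hence, on $\Omega$,

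$$\mathbb P'(\tilde B\le\rho(F))\ge\mathbb P'\Big(\sum_iD_ig(X_i)\le\mathbb Eg(X)\Big).$$

By Theorem 1, the error probability is at most $\beta+(\delta-\beta)$.

For the expansion, apply Massart's inequality to the auxiliary sample. For large $n$, it gives $\|G-F_n\|_\infty\le\varepsilon+1/n\le2\varepsilon$ with $\mathbb P'$-probability at least $1-\beta$. On this event and on $\Omega$, the value $G(x)$ and all allowed $a$ lie within $3\varepsilon$ of $F(x)$.

Now $|T_a(v)-\varphi(v)|$ is at most $|v-a|$ times the oscillation of $w$ between $a$ and $v$. This is $O(\varepsilon^2)$ unless $F(x)$ is within $3\varepsilon$ of a discontinuity of $w$. In that case it is $O(\varepsilon)$, and the corresponding $x$ form a set of length $O(\varepsilon)$. So $\tilde B$ differs from (3) by $O(\varepsilon^2)=O(\log n/n)$. The same argument with $F_n$ in place of $G$ gives

$$\rho(F_n)=\rho(F)+\frac1n\sum_ig(X_i)-\mathbb Eg(X)+O(\varepsilon^2).$$

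Subtracting, and applying (4) to $0,g(X_1),\dots,g(X_n)$, shows that the conditional law of $\sqrt n(\tilde B-\rho(F_n))$ converges in probability to $\mathcal N(0,\sigma^2)$. Its $(\delta-\beta)$-quantile thus converges in probability to $-z_\delta\sigma$. $\square$

For the CVaR, $\tilde L$ attains the best width constant when $F$ has a continuous positive density near $q$. Its remainder includes a term of order $\varepsilon^2$, so this is only a large-sample advantage over $L^{\tau^*}$.

## 5. Time-uniform bounds

Maillard (2021) obtains time-uniform local bands through a reflection inequality. For the CVaR, Corollary 7 can instead be combined with Doob's inequality in reversed time, a device used for convex statistics by Manole and Ramdas (2023).

**Theorem 11 (Time-uniform deviations).** *Let $\rho$ be the CVaR, let $F$ be any distribution on $[0,\infty)$, and set $Z_n=\mathcal K(F_n,\rho(F))$. For all $n\ge1$ and $x\ge2$,*

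$$\mathbb P\big(\exists m\ge n:Z_m\ge x/n\big)\le(ex/2)^2e^{-x}.$$

*Consequently, let $\eta>1$ and $\delta\in(0,1)$, and let $x_k\ge2$ solve $(ex_k/2)^2e^{-x_k}=\delta/((k+1)(k+2))$. Then*

$$\mathbb P\big(\exists n\ge1:nZ_n\ge\eta\,x_{\lfloor\log_\eta n\rfloor}\big)\le\delta .$$

For fixed $\eta$, the threshold is $\eta\,(\log(1/\delta)+2\log\log n)$ up to lower-order terms. Inverting it in $\mu$ gives lower bounds on the CVaR that hold at all stopping times.

**Proof of Theorem 11.** The set $\{H:\rho(H)\le\rho(F)\}$ is convex and ${\rm KL}$ is jointly convex, so $\mathcal K$ is convex in its first argument. Also, $F_{m+1}$ is the average of its $m+1$ leave-one-out versions. Hence $Z_{m+1}\le\mathbb E[Z_m\mid\mathcal E_{m+1}]$, where $\mathcal E_{m+1}$ is generated by $F_{m+1}$ and the later observations. Thus $(e^{snZ_m})_{m\ge n}$ is a reversed submartingale for each $s\in[0,1)$.

By Corollary 7, $nZ_n$ is stochastically smaller than a sum of two independent standard exponential variables. So $\mathbb Ee^{snZ_n}\le(1-s)^{-2}$. Doob's inequality with $s=1-2/x$ gives the first claim.

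If $\eta^k\le n<\eta^{k+1}$ and $nZ_n\ge\eta x_k$, then $Z_n\ge x_k/\lceil\eta^k\rceil$. Apply the first claim at time $\lceil\eta^k\rceil$ and sum over $k\ge0$. $\square$

## Appendix A. Proofs of the main results

### A.1 Proof of Theorem 4(2) and Theorem 9(2)

Fix $0<a_0<a_1<\dots<a_k=\alpha<1$ and $\kappa\in(0,1)$. Let $w$ equal $1$ on $[0,a_1]$, equal $\kappa^{2(j-1)}$ on $(a_{j-1},a_j]$ for $2\le j\le k$, and vanish on $(\alpha,1]$. Rescaling $w$ does not change $p(\rho(F))$, so the case $k=1$ is the CVaR at level $\alpha$.

Let $F$ take the values $a_0,\dots,a_k$ on consecutive intervals starting at $0$, of lengths $h_0=\kappa$ and $h_j=\kappa^{-2(j-1)}$ for $j\ge1$. After these intervals $F$ equals $1$, so it has $k+2$ atoms. With $V_j=U'_{(N(a_j)+1)}$,

$$B-\rho(F)=\sum_{j=0}^kh_j\big(\varphi(V_j)-\varphi(a_j)\big).$$

**Step 1: $n\to\infty$.** Let $Y,Y'$ be independent centred Gaussian vectors indexed by $\{0,\dots,k\}$, each with covariance $a_i(1-a_j)$ for $i\le j$. The vector $\sqrt n(N(a_j)/n-a_j)_j$ converges in law to $Y$.

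Along any deterministic sequence of counts for which this vector tends to $y$, the central limit theorem for order statistics gives $\sqrt n(V_j-a_j)_j\Rightarrow y+Y'$. Since $\varphi$ is piecewise linear, $\sqrt n(B-\rho(F))\Rightarrow S_\kappa(y+Y')$, where

$$S_\kappa(v)=-\kappa v_0+\sum_{j=1}^k(-v_j)_+-\kappa^2\sum_{j=1}^{k-1}(v_j)_+ .$$

This limit has no atom, because $Y'_0$ has a density given the other coordinates. By the extended continuous mapping theorem, $p(\rho(F))$ converges in law to $\mathbb P(S_\kappa(Y+Y')\le0\mid Y)$.

**Step 2: $\kappa\to0$.** Let $v$ have no zero coordinate. If $v_j<0$ for some $j\ge1$, then $S_\kappa(v)>0$ for small $\kappa$. Otherwise $S_\kappa(v)$ has the sign of $-v_0$ for small $\kappa$. By dominated convergence, the limit of Step 1 converges to

$$\mathbb P\big(Y_j+Y'_j>0\text{ for all }j\mid Y\big).$$

**Step 3: $a_{j-1}/a_j\to0$ for all $j$, with $\alpha$ fixed.** For $i<j$, the correlation of $Y_i$ and $Y_j$ is $\sqrt{a_i(1-a_j)/(a_j(1-a_i))}$, which tends to $0$. The conditional probability of Step 2 therefore converges in law to a product of $k+1$ independent uniform variables.

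Apply the portmanteau theorem to the open set $(-\infty,t)$ at each step. It shows that $\liminf_n\mathbb P(p(\rho(F))<t)\ge\Gamma_{k+1}(t)-\eta$ for suitable $a_0,\dots,a_{k-1}$ and $\kappa$. By (2), this proves Theorem 9(2). The case $k=1$, together with Theorem 4(1), proves Theorem 4(2). $\square$

### A.2 Proof of Theorem 9(1)

Let $\mathbf N=(N(\alpha_1),\dots,N(\alpha_k))$, define $\mathbf N'$ in the same way, and set

$$h(\mathbf m)=\mathbb P'(B\le\rho(F)\mid\mathbf N'=\mathbf m).$$

Raising the coordinate $m_j$ by one amounts to moving one point from the next interval to a uniform position in $(\alpha_{j-1},\alpha_j]$. This increases $N'$ pointwise, and hence increases $B$. Any two ordered vectors of counts are linked by such moves, starting with the last coordinate. So $h$ is non-increasing in the coordinatewise order, and

$$p(\rho(F))\ge\mathbb P'(\mathbf N'\le\mathbf N)\,h(\mathbf N).$$

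**The counts.** Let

$$A_j=\mathbb P'\big(N'(\alpha_j)\le N(\alpha_j)\mid N'(\alpha_{j-1})=N(\alpha_{j-1})\big).$$

The sequence $(N'(\alpha_j))_j$ is a Markov chain whose transitions are stochastically increasing in the current state. Therefore $\mathbb P'(\mathbf N'\le\mathbf N)\ge\prod_jA_j$. Given the previous counts, $A_j$ is the conditional CDF of $N(\alpha_j)$ evaluated at $N(\alpha_j)$, so it is conditionally super-uniform.

**The blocks.** Split $B=\sum_jB^{(j)}$ and $\rho(F)=\sum_j\rho^{(j)}$ according to the intervals $(\alpha_{j-1},\alpha_j]$. Given $\mathbf N'=\mathbf N$, the $B^{(j)}$ are independent under $\mathbb P'$. Hence

$$h(\mathbf N)\ge\prod_j\mathbb P'\big(B^{(j)}\le\rho^{(j)}\mid\mathbf N'=\mathbf N\big).$$

The variable $B^{(j)}$ involves the observations whose $U_i$ lie in the $j$-th interval, together with $X_{(N(\alpha_{j-1}))}$. This last value is at most $Q(\alpha_{j-1})$. Replacing it by $Q(\alpha_{j-1})$ increases $B^{(j)}$. The $j$-th factor is thus at least a quantity $H_j$ that depends only on $\mathbf N$ and on the observations of the $j$-th interval.

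Given $\mathbf N$, these observations minus $Q(\alpha_{j-1})$ form a non-negative i.i.d. sample. Rescale the interval to $[0,1]$ as in Lemma 3, and give the weight its right limit at the left endpoint. Lemma 2 then shows that $H_j$ is super-uniform given $\mathbf N$. The $H_j$ are also independent given $\mathbf N$.

**Conclusion.** We have $p(\rho(F))\ge A_1\cdots A_kH_1\cdots H_k$, and each factor is super-uniform given the preceding ones. Replace the factors by independent uniform variables, one at a time, starting from the last. Each replacement can only increase the probability that the product is at most $t$. This gives the bound $\Gamma_{2k}(t)$. $\square$

### A.3 Proof of Theorem 8

We work on the almost sure event where $U_n$ converges uniformly. Continuity of $Q$ at $\alpha$ means that $F(x)<\alpha$ for $x<q$ and $F(x)>\alpha$ for $x>q$.

**The local DKW bound.** By Donsker's theorem, $\sqrt n\,\epsilon\to a_{\alpha,\delta}$. The function

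$$\frac{(\alpha-F_n(x))_+-(\alpha-F_n(x)-\epsilon)_+}{\epsilon}$$

takes values in $[0,1]$ and converges to $\mathbf 1\{x<q\}$ for $x\ne q$. For large $n$, it vanishes for $x\ge q+1$. By dominated convergence, $\rho(F_n)-L^{\rm DKW}=\epsilon(q+o(1))/\alpha$.

**A conditional limit theorem.** Let $m=\rho(F)$ and $s^2$ be the mean and variance of $F^\alpha$. Then

$$\alpha\sigma^2=s^2+(1-\alpha)(q-m)^2 .$$

By continuity of $Q$ at $\alpha$, $s=0$ if and only if $q=m$. As $\sigma>0$, there is $\theta\in(0,\pi/2)$ with

$$\sin\theta=\frac{s}{\sigma\sqrt\alpha},\qquad\cos\theta=\frac{\sqrt{1-\alpha}\,(q-m)}{\sigma\sqrt\alpha}.$$

Put $y_{n,j}=(n\alpha-j)/\sqrt{n\alpha(1-\alpha)}$, and take any sequence $j=j_n$ with $y_{n,j}\to y\in\mathbb R$. All order statistics with rank between $j$ and $n\alpha$, up to rounding, tend to $q$. Hence

$$\sum_{i\le j}(X_{(i)}-q)=n\alpha\,(\rho(F_n)-q)+o(\sqrt n).$$

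The mean of $0,X_{(1)},\dots,X_{(j)}$ is therefore $\rho(F_n)-y\sigma\cos\theta/\sqrt n+o(n^{-1/2})$. These numbers stay bounded, and their empirical variance tends to $s^2$. By (4), conditionally on $N'(\alpha)=j$,

$$\frac{\sqrt n\,(B-\rho(F_n))}\sigma\Rightarrow\mathcal N(-y\cos\theta,\ \sin^2\theta). \tag{5}$$

Since the sequence $j_n$ is arbitrary, the corresponding CDFs and quantiles converge uniformly over bounded values of $y_{n,j}$.

**The bootstrap bound.** Under $\mathbb P'$, $y_{n,N'(\alpha)}$ is asymptotically standard Gaussian. Averaging (5) over $j$ gives $\sqrt n(B-\rho(F_n))/\sigma\Rightarrow\mathcal N(0,1)$. So $L_t$ has width constant $z_t$ for every $t\in(0,1)$.

**The conditional bound.** The event $\{J=j\}$ corresponds to an interval of values of $Y$. By the central limit theorem, its endpoints are $y_{n,j}+o(1)$, uniformly over bounded $y_{n,j}$.

Indices whose interval lies above $z^*$ have $\tau_j^*=1$ and do not enter the minimum. Indices whose interval lies in $(-\infty,0]$ all have $\tau^*_j=\bar\Phi(z^*)$. By Lemma 3(1), only the smallest of them matters. The minimum is thus attained among indices with $-o(1)\le y_{n,j}\le z^*+o(1)$.

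For such an index, let $y$ be the point of $[0,z^*]$ closest to $y_{n,j}$. Then $\tau_j^*\ge\tau^*(y)-o(1)$, and (5) gives

$$q_j(\tau_j^*)\ge\rho(F_n)-\frac\sigma{\sqrt n}\Big(y\cos\theta+\sqrt{z^{*2}-y^2}\,\sin\theta+o(1)\Big)\ge\rho(F_n)-\frac{\sigma(z^*+o(1))}{\sqrt n}.$$

The last step is the Cauchy–Schwarz inequality. If $y_{n,j}\to z^*\cos\theta$, which lies in $(0,z^*)$, then $\tau_j^*\to\tau^*(z^*\cos\theta)$ and both inequalities become equalities up to $o(n^{-1/2})$. Hence $L^{\tau^*}$ has width constant $z^*$. $\square$
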